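# Lower bounds for one-parameter Lagrange, POD and greedy reduced order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far error estimates for Galerkin reduced order models can be improved for symmetric, uniformly coercive problems with one affine parameter. We prove that the energy error of any $n$-dimensional reduced subspace, such as a POD subspace, is bounded from below at every parameter value by the error of one Lagrange subspace with $n$ snapshots. The snapshot points depend on the problem and the subspace, and repeated points stand for derivative snapshots. Nested snapshot sets cannot retain this optimality. If the solutions span more than $N$ dimensions, every snapshot sequence misses the first $N$ Kolmogorov widths by at least a constant times a power of $N$ in geometric mean. Conversely, the greedy method misses the $n$th width by at most a factor $Cn^4$, whereas the factor for general compact sets is of order $2^n$. It follows that $n+O(\log n)$ greedy snapshots reach the $n$th width. Fine discretisations of a diffusion problem show that no nested selection improves the order $\log n$ in the worst case. The constants depend only on the coercivity constant.

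## 1 Introduction

A reduced order model (ROM) replaces a parametric partial differential equation by its Galerkin projection to a small subspace. The Lagrange method uses the span of solutions computed at given snapshot points. The proper orthogonal decomposition (POD) and the greedy method start from a large sample and extract a smaller subspace from it.

Hannukainen and Toresen [12] consider symmetric coercive problems with one affine parameter. They bound the Lagrange and POD errors by the best polynomial approximation error of the parameter-to-solution map, with an additional truncation term for POD. They also note that POD and the greedy method are preferred in practice because they give smaller subspaces. No estimate of this kind can fall below the error of the best subspace of the same dimension. This article studies how closely snapshot subspaces approach that limit, for each individual problem in the class of [12].

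Our first result is a lower bound for all reduced subspaces. Given any subspace of dimension $n$, there are $n$ snapshot points, possibly repeated, whose Lagrange ROM is at least as accurate in the energy norm *at every parameter value* (Theorem 5.1). Hence whatever accuracy POD gains at a given dimension can also be gained by moving the snapshot points.

The other results concern nested snapshot sets, in which points are added one at a time. We measure the maximal error over the parameter interval and compare it with the width $d_n$. For every problem whose solutions span more than $N$ dimensions, every sequence loses a power of $N$ in geometric mean over $n\le N$ (Theorem 5.2). The greedy method loses at most $Cn^4$, and weak greedy methods also lose only a polynomial factor (Theorem 5.3). The exponents in the lower and upper bounds differ. In terms of the number of additional snapshots needed to reach $d_n$, however, both give the worst-case order $\log n$ (Corollary 5.2 and Example 5.1).

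For general compact sets in a Hilbert space, the best $n$ snapshots may lose a factor $n+1$ against the width, and the greedy method a factor of order $2^n$. Both orders are sharp [4], see also [8]. Oversampling reduces the first factor to order $\sqrt n$ [15, 16]. After $2n$ greedy steps the error is $O(\sqrt{d_0d_n})$ [9], which does not preserve an exponential rate. For one-parameter problems, exponential convergence for prescribed points goes back to [13], and points with optimal worst-case rates are studied in [10]. Those bounds do not compare the error with the width of the individual problem.

The closest precedent for Theorem 5.1 is the theory of totally positive kernels, where spans of kernel sections attain $n$-widths in a fixed norm [14, 17]. What is new here is the pointwise comparison with an arbitrary subspace, in the parameter-dependent energy norm. Theorems 5.2 and 5.3 extend arguments for polynomials, credited in Section 4, to rational functions whose poles all move at each step. We are not aware of an earlier polynomial comparison between the greedy error and the width of the same index for this problem class.

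Section 2 states the model problem, and Section 3 recalls the methods and a known error formula. Section 4 proves three lemmas on rational functions that do not refer to ROMs. Section 5 contains the main results, and Section 6 concludes.

## 2 Model problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $I=[-1,1]$. For $y\in I$, let $u(y)\in H^1_0(\Omega)$ satisfy
$$a_0(u(y),v)+y\,a_1(u(y),v)=L(v)\quad\text{for all }v\in H^1_0(\Omega).$$
We use the assumption of [12] throughout.

**Assumption 1.** The functional $L$ is bounded, the forms $a_0,a_1$ are symmetric and continuous, and $a_0$ is coercive. There is $0<r<1$ such that $0\le a_1(v,v)\le(1-r)a_0(v,v)$ for all $v$.

A conforming finite element discretisation gives a system
$$A(y)x(y)=b,\qquad A(y)=A_0+yA_1\in\mathbb R^{m\times m},$$
where we assume $b\ne0$. With $\|v\|_B^2=v^TBv$, we have
$$r\|v\|_{A_0}^2\le\|v\|_{A(y)}^2\le(2-r)\|v\|_{A_0}^2. \tag{1}$$
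We write
$$\Lambda=[0,1-r],\qquad \kappa=\sqrt{(2-r)/r},$$
and $\|\cdot\|_\infty$ for the maximum norm on $I$. Unless stated otherwise, $c,C>0$ depend only on $r$ and on the greedy parameter $\gamma$ introduced below.

### 2.1 Solution formula

Let $\{v_k\}$ be an $A_0$-orthonormal basis with $A_1v_k=\lambda_kA_0v_k$, so that $\lambda_k\in\Lambda$. Set
$$\beta_k=v_k^Tb,\qquad \mu=\sum_k\beta_k^2\delta_{\lambda_k}.$$
For a function $g$ on $\Lambda$, let $[g]=\sum_kg(\lambda_k)\beta_kv_k$. As in [12, 13],
$$x(y)=\Big[\frac1{1+\lambda y}\Big],\qquad \|[g]\|_{A(y)}^2=\int g(\lambda)^2(1+\lambda y)\,d\mu(\lambda).$$
We denote the number of atoms of $\mu$ by $M$. It equals the dimension of the span of all solutions.

## 3 Review of subspace methods

This section fixes the notation for the methods and collects known facts about them. Short proofs are included for completeness.

### 3.1 Subspace methods

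Let $\tilde x_V(y)$ be the Galerkin solution from a subspace $V\subset\mathbb R^m$. Define
$$E_V(y)=\|x(y)-\tilde x_V(y)\|_{A(y)}=\min_{v\in V}\|x(y)-v\|_{A(y)},\qquad d_n=\inf_{\dim V\le n}\|E_V\|_\infty .$$
By (1), $d_n$ lies between $\sqrt r$ and $\sqrt{2-r}$ times the Kolmogorov width of $x(I)$ in the $A_0$-norm. Our lower bounds use only the dimension of $V$, so they cover POD with any sample set and any weights.

Let $\mathcal S_n$ be the set of functions
$$\sum_{j=1}^n\frac{c_j}{1+\theta_jy}\qquad\text{with }c_j>0\text{ and distinct }\theta_j\in\Lambda,$$
and let $\mathcal S_0=\{0\}$. These are rational functions of type $(n-1,n)$, that is, the degrees of the numerator and denominator are at most $n-1$ and $n$. Galerkin orthogonality gives
$$E_V^2=f-f_V,\qquad f=b^Tx\in\mathcal S_M,\qquad f_V=b^T\tilde x_V. \tag{2}$$
Diagonalising the reduced problem shows that $f_V\in\mathcal S_k$ for some $k\le\dim V$.

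### 3.2 Lagrange subspace method

For $Y=(y_1,\dots,y_n)\in I^n$, let $V(Y)$ be the span of the snapshots $x(y_j)$. A point repeated $k$ times contributes $x$ and its first $k-1$ derivatives. We abbreviate $E_Y=E_{V(Y)}$. The divided differences of $y\mapsto(1+\lambda y)^{-1}$ are $(-\lambda)^{j-1}/\prod_{i\le j}(1+\lambda y_i)$. Hence
$$V(Y)=\{[p/\omega_Y]:\deg p\le n-1\},\qquad \omega_Y(\lambda)=\prod_{j=1}^n(1+\lambda y_j). \tag{3}$$

For $n\le M$, let $\pi_Y$ be the monic orthogonal polynomial of degree $n$ for the measure $\omega_Y^{-2}\mu$. Its zeros $\theta_1<\dots<\theta_n$ lie in $\Lambda$ and are called the Ritz values of $Y$. Define
$$q_Y(y)=\prod_{j=1}^n(1+\theta_jy),\qquad R_Y(y)=\frac{\prod_{j=1}^n(y-y_j)}{q_Y(y)},\qquad h_{Y,\nu}(y)^2=\int\frac{\pi_Y^2\,d\mu}{\omega_Y^2\,(1+\lambda y)^\nu}$$
for $\nu\in\{0,1,2\}$. The constant $H_Y=h_{Y,0}$ is the least $L^2(\omega_Y^{-2}\mu)$-norm of a monic polynomial of degree $n$. It is positive for $n<M$, and
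$$(2-r)^{-\nu/2}H_Y\le h_{Y,\nu}(y)\le r^{-\nu/2}H_Y. \tag{4}$$

The next two lemmas are standard in the theory of rational Krylov methods, see [3, 10].

**Lemma 3.1.** *Let $Y\in I^n$, $y\in I$, $\vartheta_1,\dots,\vartheta_n\in\Lambda$ and*
$$\varrho(\lambda)=\prod_{j=1}^n\frac{(y_j-y)(\lambda-\vartheta_j)}{(1+\vartheta_jy)(1+\lambda y_j)}.$$
*Then*
$$E_Y(y)^2\le\int\frac{\varrho^2\,d\mu}{1+\lambda y}. \tag{5}$$
*If $n\le M$ and the $\vartheta_j$ are the Ritz values, the Galerkin error is $[\varrho/(1+\lambda y)]$. In particular,*
$$E_Y=|R_Y|\,h_{Y,1}. \tag{6}$$

*Proof.* The $j$th factor of $\varrho$ equals
$$1-\frac{(1+\lambda y)(1+\vartheta_jy_j)}{(1+\vartheta_jy)(1+\lambda y_j)}.$$
Thus $1-\varrho=(1+\lambda y)p/\omega_Y$ with $\deg p\le n-1$. By (3), $x(y)-[\varrho/(1+\lambda y)]\in V(Y)$, which gives (5). For the Ritz values, $\varrho$ is a multiple of $\pi_Y/\omega_Y$, so $[\varrho/(1+\lambda y)]$ is $A(y)$-orthogonal to $V(Y)$. ∎

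We will also use the logarithmic variable $s=\log(1+(1-r)y)$. For $\theta\in\Lambda$ and $\tau=\theta/(1-r)$,
$$1+\theta y=1-\tau+\tau e^s. \tag{7}$$
The derivative $\partial_s\log(1+\theta y)$ increases from $0$ to $1$ as $\theta$ runs through $\Lambda$.

**Lemma 3.2.** *Let $Z\in I^l$ be obtained by adding points to $Y\in I^i$, where $i<l\le M$. Then*
$$q_Z/q_Y=\chi\prod_{j=i+1}^l(1+\vartheta_jy)$$
*with $\vartheta_j\in\Lambda$, $\chi>0$ and $0\le\partial_s\log\chi\le1$ on $I$. If $l=i+1$, the Ritz values of $Y$ and $Z$ interlace, and $r\le q_Z/q_Y\le2-r$ on $I$.*

*Proof.* The $l$-point Gauss rule for $\omega_Z^{-2}\mu$ integrates $\pi_Y\,p\,(\omega_Z/\omega_Y)^2$ exactly when $\deg p<i$. Hence $\pi_Y$ is an orthogonal polynomial for a positive measure whose atoms are the Ritz values of $Z$. By the separation property of orthogonal polynomials, each of the $i+1$ open intervals into which $\theta_1,\dots,\theta_i$ divide $\mathbb R$ contains such an atom.

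Choose atoms with $\theta_1<\theta_1'<\theta_2<\dots<\theta_i<\theta_i'$ and put $\chi=\prod_j(1+\theta_j'y)/(1+\theta_jy)$. The intervals $(\theta_j,\theta_j')$ are disjoint, so the monotonicity noted after (7) gives $0\le\partial_s\log\chi\le1$.

If $l=i+1$, the remaining atom lies in $[0,\theta_1)$. Then $\log(q_Z/q_Y)$ is a sum of increments of the monotone function $\theta\mapsto\log(1+\theta y)$ over disjoint subintervals of $\Lambda$. It therefore lies between $0$ and $\log(1+(1-r)y)$. ∎

### 3.3 Greedy method

A sequence $y_1,y_2,\ldots\in I$ defines nested snapshot sets $Y_n=(y_1,\dots,y_n)$, with $V(Y_0)=\{0\}$. Fix $\nu\in\{0,1,2\}$ and set
$$\eta_n=|R_{Y_n}|\,h_{Y_n,\nu}.$$
By Lemma 3.1, this is the $A_0^{-1}$-norm of the residual for $\nu=0$, the energy error for $\nu=1$, and the $A_0$-norm of the error for $\nu=2$.

**Definition 3.1.** Let $0<\gamma\le1$. The sequence is *$\gamma$-greedy* if $\eta_n(y_{n+1})\ge\gamma\|\eta_n\|_\infty$ for $0\le n<M$.

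The indicator with $\nu=2$ is the one in [12]. The choice $\nu=0$ corresponds to the adaptive shift selection of [11]. The first $M$ points of a $\gamma$-greedy sequence are distinct, and $E_{Y_n}=0$ for $n\ge M$.

## 4 Approximation by rational functions

We now prove three lemmas, one for each main theorem. Lemma 4.1 improves a one-sided rational approximation until it interpolates. Lemma 4.2 shows that rational functions with nested zeros cannot all be nearly flat. Lemma 4.3 limits this effect when the zeros are chosen greedily.

### 4.1 One-sided approximation

The proof below uses the classical continued fraction step for Stieltjes functions. See [7] for background on their rational approximation.

**Lemma 4.1.** *Let $f\in\mathcal S_M$ and $g\in\mathcal S_n$ with $n<M$, and assume that $f-g$ does not change sign on $I$. Then there is a rational function $G$ of type $(n-1,n)$ that lies between $g$ and $f$ on $I$ and satisfies*
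$$f-G=Wh.$$
*Here $h$ is analytic and positive on $I$, and $W$ is a product of $n$ factors, each equal to $y^2-1$ or to $(y-t)^2$ for some $t\in I$.*

*Proof.* Call the quadratics in the statement admissible. We begin with two observations.

First, let $w=(y-t)(y-t')$ be admissible and $F\in\mathcal S_k$ with $k\ge1$. Then
$$1/F=L_F-wF_1\quad\text{with }F_1\in\mathcal S_{k-1}, \tag{8}$$
where $L_F$ is the linear Hermite interpolant of $1/F$ at $t,t'$. Indeed, the reciprocal of $\sum_jc_j/(z-\theta_j)$ has the form $\alpha z+\alpha'-\sum_{i<k}a_i/(z-\theta_i')$, where $a_i>0$ and $\theta_i'$ lies strictly between consecutive $\theta_j$. Substituting $z=-1/y$ gives
$$\frac1{F(y)}=\alpha-\alpha'y-\sum_{i<k}\frac{a_iy^2}{1+\theta_i'y}.$$
For $\theta>0$, the difference
$$\frac{y^2}{1+\theta y}-\frac{w(y)}{(1+\theta t)(1+\theta t')(1+\theta y)}$$
has no pole and is thus linear. This proves (8).

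Second, let $D\in C^1(I)$ be nonnegative. Then for some admissible $w$, the linear interpolant $\ell$ of $D$ at the zeros of $w$ satisfies
$$0\le\ell\le D\quad\text{on }I. \tag{9}$$
If $D$ attains its minimum at an interior point, take the tangent there. Otherwise, suppose by symmetry that the minimum is at $-1$. The quotient $(D(y)-D(-1))/(y+1)$, extended continuously to $I$, attains a minimum $\sigma\ge0$ at some $t$. The line $\ell=D(-1)+\sigma(y+1)$ satisfies (9). It is the tangent at $t$ if $t<1$, and the chord between the endpoints if $t=1$.

We now use induction on $n$. For $n=0$, take $G=0$. For $n\ge1$, choose $\varepsilon=\pm1$ so that $D=\varepsilon(1/g-1/f)\ge0$, and choose $w$ as in (9). Applying (8) to $f$ and $g$ gives
$$\ell=\varepsilon(L_g-L_f)\ge0,\qquad D-\ell=\varepsilon w(f_1-g_1)\ge0 .$$
Since $w$ does not change sign on $I$, neither does $f_1-g_1$. Let $G_1$ be given by the induction hypothesis for $f_1,g_1$, and define
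$$1/G=L_f-wG_1.$$
As $G_1$ lies between $g_1$ and $f_1$,
$$\varepsilon(1/G-1/f)=\varepsilon w(f_1-G_1)\ge0,\qquad \varepsilon(1/g-1/G)=\ell+\varepsilon w(G_1-g_1)\ge0 .$$
Thus $G$ is positive and lies between $g$ and $f$. It has type $(n-1,n)$, and $f-G=fG\,w\,(f_1-G_1)$ has the required form. ∎

### 4.2 Nested zeros

For a rational function $R\ne0$ without poles in $I$, define
$$\Gamma(R)=\log\|R\|_\infty-\frac1\pi\int_0^\pi\log|R(\cos\varphi)|\,d\varphi\ \ge0 .$$
For $\theta\in\Lambda$, let $\zeta(\theta)=-\theta/(1+\sqrt{1-\theta^2})$, and let $\zeta_*=|\zeta(1-r)|$. Then
$$1+\theta\cos\varphi=\frac{|1-\zeta(\theta)e^{i\varphi}|^2}{1+\zeta(\theta)^2},\qquad \frac{1+\zeta_*}{1-\zeta_*}=\kappa. \tag{10}$$

Beck [2] proved power growth for polynomials with nested zeros on the unit circle. The Fejér kernel argument below is not ours either. We recall it from recent work on the averaged form of that problem of Erdős [5], attributed, to our recollection, to Korsky. We add the treatment of the moving denominators.

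**Lemma 4.2.** *Let $y_1,\dots,y_N\in I$ and*
$$R_n(y)=\prod_{j=1}^n\frac{y-y_j}{1+\theta_{n,j}\,y},\qquad 0\le n\le N,$$
*where $\theta_{n,j}\in\Lambda$ and $\theta_{n+1,j}\le\theta_{n,j}\le\theta_{n+1,j+1}$. Then, with an absolute constant $C_0$,*
$$\frac1N\sum_{n=1}^N\Gamma(R_n)\ge\frac{\log N}{5\kappa}-C_0 .$$

*Proof.* Write $\Gamma_n=\Gamma(R_n)$ and $y_j=\cos\varphi_j$. By (10), the nonnegative function $\log\|R_n\|_\infty-\log|R_n(\cos\varphi)|$ has the Fourier series
$$\Gamma_n+2\sum_{l\ge1}\frac{S_{n,l}}l\cos l\varphi,\qquad S_{n,l}=\sum_{j=1}^n\big(\cos l\varphi_j-\zeta(\theta_{n,j})^l\big).$$
Let $K=\lceil N^{2/5}\rceil$ and $c_l=(1-l/K)/l$ for $1\le l<K$. Nonnegativity of the function and of its Fejér means gives
$$|S_{n,l}|\le l\,\Gamma_n,\qquad 2\sum_{l<K}c_lS_{n,l}\cos l\varphi\ge-\Gamma_n. \tag{11}$$
Taking Fejér means in $-\log|2\sin\varphi|\ge-\log2$ gives $\sum c_l\cos2l\varphi\ge-\log2$. As $\sum c_l\ge\log K-1$, it follows that
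$$\sum_{l<K}c_l\cos^2l\varphi\ge\tfrac12\log K-1. \tag{12}$$

The function $\zeta(\theta)^l$ is monotone and vanishes at $0$. Interlacing therefore yields
$$S_{n+1,l}-S_{n,l}=\cos l\varphi_{n+1}-t_{n,l},\qquad |t_{n,l}|\le\zeta_*^l .$$
Put $Q_n=\sum_{l<K}c_lS_{n,l}^2$. We expand the squares and use (11), (12) and $2\sum_{l\ge1}\zeta_*^l=\kappa-1$:
$$Q_{n+1}-Q_n\ge-\Gamma_n-(\kappa-1)\Gamma_n+\tfrac12\log K-1-(\kappa-1)=\tfrac12\log K-\kappa\Gamma_n-\kappa .$$

Let $N'\le N$ be the largest index with $\Gamma_{N'}\le\log N$. It exists because $\Gamma_0=0$. We have $Q_0=0$, and $Q_{N'}\le K^2\log^2N$ by (11). Summing over $n<N'$ gives
$$\sum_{n<N'}\Gamma_n\ge N'\Big(\frac{\log N}{5\kappa}-1\Big)-K^2\log^2N .$$
Each $\Gamma_n$ with $N'<n\le N$ exceeds $\log N$, and $K^2\log^2N=O(N)$. The claim follows. ∎

### 4.3 Greedily chosen zeros

The next proof adapts the two-reference-point argument of Andrievskii and Nazarov [1] for polynomial Leja points, see also [18]. Two observations make it applicable here. In the variable $s$, each rational factor is logarithmically concave on either side of its zero, wherever its pole lies. Moreover, the motion of earlier poles has to be paid for only once per block of steps.

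**Lemma 4.3.** *Let $J$ be a compact interval of length $D$, let $s_1,\dots,s_{n+1}\in J$ be distinct, and let $0<\gamma\le1$. Let $\eta_0,\dots,\eta_n$ be continuous functions on $J$ with $\eta_0>0$. Assume the following.*

*(i) For $0\le j\le n$, we have $\eta_j(s_{j+1})\ge\gamma\max_J\eta_j$.*

*(ii) For $0\le i<l\le n$, there are a $2$-Lipschitz function $\psi$ and numbers $\tau_j\in[0,1]$, all allowed to depend on $i$ and $l$, such that*
$$\eta_l(s)=\eta_i(s)\,e^{\psi(s)}\prod_{j=i+1}^l\frac{|e^s-e^{s_j}|}{1-\tau_j+\tau_je^s}.$$

*For $1\le k\le n$, put $\Delta_k=\min_{j\ne k}|s_j-s_k|$ and $\dot\eta_n(s_k)=\lim_{s\to s_k}\eta_n(s)/|s-s_k|$. Then*
$$\max_J\eta_n\le C(D,\gamma)\,|s_{n+1}-s_k|^2\,\Delta_k^{-2-9\log(1/\gamma)}\,\dot\eta_n(s_k).$$

*Proof.* The assumptions are invariant under translation, so let $s_k=0$. For $k\le j\le n$, the slope $\dot\eta_j(0)$ is finite and positive. Put $u_j=\log(\eta_j/\dot\eta_j(0))$. By (ii), for $k\le i<l\le n$,
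$$u_l(s)\le u_i(s)+2|s|+\sum_{j=i+1}^l\phi_j(s),\qquad \phi_j(s)=\log\Big|\frac{e^s-e^{s_j}}{1-e^{s_j}}\Big|-\log(1-\tau_j+\tau_je^s). \tag{13}$$

*Step 1: estimates for one factor.* Both $(e^s-e^{s_j})/(s-s_j)=\int_0^1e^{s_j+t(s-s_j)}dt$ and $1-\tau_j+\tau_je^s$ have logarithmic derivatives in $[0,1]$. Hence
$$\phi_j(s)\le\log|1-s/s_j|+|s|. \tag{14}$$
Next, $\phi_j'(0)=(1-e^{s_j})^{-1}-\tau_j$, so $s_j\phi_j'(0)<0$. We claim that
$$\phi_j(s)\le\phi_j'(0)\,s\qquad\text{if }\ s/s_j\le0\ \text{ or }\ e^{|s|}-1\le\tfrac54(e^{|s_j|}-1). \tag{15}$$
The last term of $\phi_j$ is concave, so it suffices to treat $\tau_j=0$. Then $\phi_j$ differs from $\log|\sinh((s-s_j)/2)|$ by an affine function, and by reflection we may assume $s_j>0$. For $s\le s_j$, the claim follows from concavity. For $s>s_j$, put $t=(e^s-1)/(e^{s_j}-1)\in(1,5/4]$. Then
$$\phi_j(s)=\log(t-1)\le-t\le-\frac s{e^{s_j}-1}=\phi_j'(0)\,s .$$

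*Step 2: reference points.* We keep two reference points $\xi_-<0<\xi_+$, one of which may be infinite. They define a number $P$ and an average $\mathcal A$ by
$$P=\frac1{|\xi_-|}+\frac1{|\xi_+|},\qquad \mathcal Ag=\frac1P\Big(\frac{g(\xi_-)}{|\xi_-|}+\frac{g(\xi_+)}{|\xi_+|}\Big),$$
where terms belonging to an infinite point are omitted. We have $\mathcal A|s|\le2/P$, and $\mathcal As=0$ if both points are finite.

Initially, $s_{n+1}$ is the only finite reference point. We process $j=n,n-1,\dots,k+1$ in this order. Let $\xi$ be the reference point on the same side of $0$ as $s_j$. If
$$e^{|\xi|}-1>\tfrac54(e^{|s_j|}-1),$$
we call $j$ a *switch* and replace $\xi$ by $s_j$. Otherwise nothing changes. Let $P_j,\mathcal A_j$ describe the state before $j$ is processed, and $P_{j-1},\mathcal A_{j-1}$ the state afterwards.

If $j$ is not a switch, (15) holds at each finite reference point. Thus $\mathcal A_j\phi_j\le\phi_j'(0)\mathcal A_js\le0$ for every $\tau_j$. Here we used that a sole finite reference point must lie on the side of $s_j$. For a maximal block $i<j\le l$ without switches, one application of (13) gives
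$$\mathcal A_lu_l\le\mathcal A_iu_i+4/P_i. \tag{16}$$

Let $j$ be a switch, say with $s_j>0$, the other case being symmetric. Then $P_{j-1}=1/|\xi_-|+1/s_j>P_j$, and
$$\mathcal A_j|1-s/s_j|\le\frac1{P_j}\Big(\frac1{|\xi_-|}+\frac2{s_j}-\frac1{\xi_+}\Big)=\frac{2P_{j-1}}{P_j}-1\le\Big(\frac{P_{j-1}}{P_j}\Big)^2 .$$
The average $\mathcal A_{j-1}$ arises from $\mathcal A_j$ by moving mass to $s_j$. By (i), it follows that $\mathcal A_ju_{j-1}\le\mathcal A_{j-1}u_{j-1}+\log(1/\gamma)$. Together with (13), (14) and Jensen's inequality, this yields
$$\mathcal A_ju_j\le\mathcal A_{j-1}u_{j-1}+2\log\frac{P_{j-1}}{P_j}+\frac6{P_j}+\log\frac1\gamma. \tag{17}$$

*Step 3: summation.* For a finite reference point, $e^{|\xi|}-1$ lies in $[\Delta_k,e^D-1]$. Each switch on its side multiplies this quantity by less than $4/5$. Since $2/\log(5/4)<9$, the number of switches is at most $2+9\log((e^D-1)/\Delta_k)$.

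We always have $1/P_j\le D$, and $1/P_j\le e^{|\xi|}-1$ when a finite point $\xi$ is replaced. At most one switch replaces an infinite point. By summing geometric series, the sum of $1/P_j$ over all switches is at most $D+10e^D$. Every block, except possibly the last, shares its value of $P$ with the switch that ends it. Adding (16) and (17) therefore gives
$$u_n(s_{n+1})=\mathcal A_nu_n\le\max_Ju_k+2\log\frac{P_k}{P_n}+9\log\frac1\gamma\,\log\frac1{\Delta_k}+C(D,\gamma).$$
Here $P_n=1/|s_{n+1}|$ and $P_k\le2/\Delta_k$. Assumption (ii) for the pair $(k-1,k)$ and assumption (i) for $\eta_{k-1}$ give $u_k\le4D+\log(1/\gamma)$. Applying (i) to $\eta_n$ finishes the proof. ∎

## 5 Error analysis

We now combine the lemmas of Section 4 with the error formula (6).

### 5.1 Lower bound for POD and other subspaces

**Theorem 5.1.** *Let $1\le n<M$, and let $V\subset\mathbb R^m$ be any subspace with $\dim V\le n$. Then there is $Y\in I^n$ such that*
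$$E_V(y)\ge E_Y(y)\quad\text{for all }y\in I. \tag{18}$$
*Unless $V=V(Y)$, the inequality is strict at all but at most $2n-1$ points. Conversely, if $Y\in I^n$ is arbitrary and $E_V\le E_Y$ on $I$, then $V=V(Y)$.*

*Proof.* By (2), $f_V\le f$ and $f_V\in\mathcal S_k$ for some $k\le n$. Lemma 4.1 gives $G$ with $f_V\le G\le f$ and $f-G=Wh$. Since $W\ge0$ on $I$, the factor $y^2-1$ occurs an even number of times. Hence $W=\prod_{j=1}^k(y-y_j)^2$ for some $Y'=(y_1,\dots,y_k)\in I^k$.

By (2) and (6), $f-f_{V(Y')}$ is also divisible by $W$. So $G-f_{V(Y')}$ has $2k$ zeros, counted with multiplicity, while its numerator has degree at most $2k-1$. It vanishes identically, and
$$E_{Y'}^2=f-G\le f-f_V=E_V^2.$$
Adding $n-k$ arbitrary points to $Y'$ cannot increase the error. This proves (18).

Next, suppose that $E_V\le E_Y$ on $I$, and let $P_V$ be the $A_0$-orthogonal projection onto $V$. By (1) and (6), the analytic function $x-P_Vx$ vanishes at the points of $Y$ with their multiplicities. Hence $V\supset V(Y)$, and the spaces coincide because $\dim V(Y)=n$.

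In particular, if $V\ne V(Y)$ in (18), then $E_V^2-E_Y^2=f_{V(Y)}-f_V$ is not identically zero. It has at most $2n-1$ zeros. ∎

Thus the Lagrange subspaces are exactly the subspaces that cannot be improved at all parameter values simultaneously.

**Corollary 5.1.** *For $1\le n<M$ and $1\le p\le\infty$,*
$$\inf_{\dim V\le n}\|E_V\|_{L^p(I)}=\min_{Y\in I^n}\|E_Y\|_{L^p(I)} .$$
*The infimum over distinct points in $(-1,1)$ has the same value. The points in (18) also satisfy*
$$\|x(y)-\tilde x_{V(Y)}(y)\|_{A_0}\le\kappa\min_{v\in V}\|x(y)-v\|_{A_0}\quad\text{for all }y\in I.$$

*Proof.* Use (18), the continuity of (6) in $(Y,y)$, and (1). ∎

In the norm $L^2(-1,1;\mathbb R^m_{A_0})$ used in [12], a POD subspace can therefore improve on the best Lagrange subspace of equal dimension by at most the factor $\kappa$.

**Remark 1.** Each set of distinct interior snapshot points also gives a computable lower bound of de la Vallée Poussin type. If $t_0<y_1<t_1<\dots<y_n<t_n$ lie in $I$, then
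$$\min_jE_Y(t_j)\le d_n\le\|E_Y\|_\infty .$$
Otherwise, for some $V$ with $\dim V\le n$, the function $f_V-f_{V(Y)}$ would be positive at every $t_j$ and nonpositive at every $y_j$. It would have $2n$ zeros counted with multiplicity, which is impossible.

### 5.2 Lower bound for nested snapshot sets

We first show that a snapshot set with large $\Gamma(R_Y)$ is far from optimal.

**Lemma 5.1.** *If $Y\in I^n$ and $1\le n<M$, then $\|E_Y\|_\infty\ge(2\kappa)^{-1}e^{\Gamma(R_Y)/\kappa}\,d_n$.*

*Proof.* Let $\theta_j$ be the Ritz values of $Y$ and $\zeta_j=\zeta(\theta_j)$. With $y=(z+1/z)/2$, consider the classical Chebyshev–Markov function
$$T(y)=\tfrac12\big(B(z)+1/B(z)\big),\qquad B(z)=\prod_{j=1}^n\frac{z-\zeta_j}{1-\zeta_jz}.$$
On the upper unit semicircle, $T=\cos\arg B$, and $\arg B$ increases from $0$ to $n\pi$. We also have $(z-\zeta_j)(1-\zeta_jz)=z(1+\zeta_j^2)(1+\theta_jy)$. Hence $|T|\le1$ on $I$ and
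$$T(y)=\alpha\prod_{j=1}^n(y-t_j)\big/q_Y(y)$$
for some $\alpha\ne0$ and $Z=(t_1,\dots,t_n)\in I^n$.

The function $F(z)=R_Y(y)B(z)$ is a constant multiple of $\prod_j(1-2y_jz+z^2)/(1-\zeta_jz)^2$. Its zeros lie on the unit circle and its poles outside it. Thus $\log|F|$ is the Poisson integral of $\log|R_Y(\cos\varphi)|$. For $|z|\le\zeta_*$, the Poisson kernel is at least $1/\kappa$ by (10), so
$$|F(z)|\le\|R_Y\|_\infty\,e^{-\Gamma(R_Y)/\kappa}.$$
For real $z$, we have $TB=(1+B^2)/2\ge1/2$. The point $z=\zeta(\lambda)$ corresponds to $y=-1/\lambda$. Therefore
$$\frac{\omega_Y(\lambda)}{|\alpha|\,\omega_Z(\lambda)}=\Big|\frac{F}{TB}\Big|\le2\|R_Y\|_\infty\,e^{-\Gamma(R_Y)/\kappa}\quad\text{for }\lambda\in\Lambda,$$
by continuity at removable singularities.

Now apply (5) to $Z$ with $\vartheta_j=\theta_j$. Then $|\varrho|=|T(y)|\,|\pi_Y|/(|\alpha|\omega_Z)$, and hence
$$E_Z(y)\le2e^{-\Gamma(R_Y)/\kappa}\,\|R_Y\|_\infty\,h_{Y,1}(y)\le2\kappa\,e^{-\Gamma(R_Y)/\kappa}\,\|E_Y\|_\infty .$$
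The last step uses (4) and (6). Since $d_n\le\|E_Z\|_\infty$, the claim follows. ∎

**Theorem 5.2.** *Let $1\le N<M$. Every sequence $y_1,\dots,y_N\in I$ satisfies*
$$\Big(\prod_{n=1}^N\frac{\|E_{Y_n}\|_\infty}{d_n}\Big)^{1/N}\ge c\,N^{1/(5\kappa^2)} .$$

*Proof.* By Lemma 3.2, the functions $R_{Y_n}$ satisfy the assumptions of Lemma 4.2. Multiply the bounds of Lemma 5.1 for $n=1,\dots,N$ and apply Lemma 4.2. ∎

The sequence in this theorem may be chosen with complete knowledge of the problem.

### 5.3 Error estimate for the greedy method

The next theorem shows that a polynomial loss is also the worst that can happen to the greedy method.

**Theorem 5.3.** *Every $\gamma$-greedy sequence, for any of the three indicators, satisfies*
$$\|E_{Y_n}\|_\infty\le C\,n^{4+18\log(1/\gamma)}\,d_n\quad\text{for all }n\ge1,$$
*where $C$ depends only on $r$ and $\gamma$.*

*Proof.* We may assume $n<M$. Put $\delta=9\log(1/\gamma)$.

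*Step 1: application of Lemma 4.3.* Regard the $\eta_j$ as functions of $s\in J=[\log r,\log(2-r)]$, and let $s_j$ correspond to $y_j$. This change of variables is bi-Lipschitz with constants depending only on $r$. By (7), $-1\le\partial_s\log h_{Y_j,\nu}\le0$, so the logarithm of a quotient of two such functions is $1$-Lipschitz. Together with Lemma 3.2, this verifies assumption (ii) of Lemma 4.3. Assumption (i) is the greedy condition. Thus
$$\|\eta_n\|_\infty\le C\,\Delta_k^{-2-\delta}\,|y_{n+1}-y_k|\,H_{Y_n}\,|R_{Y_n}'(y_k)|\quad\text{for }1\le k\le n. \tag{19}$$

*Step 2: separation of the points.* We use the Bernstein inequality for rational functions [6, Section 7.1]. If $R=p/\prod_{i=1}^j(1+\theta_iy)$, where $p$ is a real polynomial of degree at most $j$ and $\theta_i\in(-1,1)$, then
$$\Big|\frac{d}{d\varphi}R(\cos\varphi)\Big|\le\|R\|_\infty\sum_{i=1}^j\frac{\sqrt{1-\theta_i^2}}{1+\theta_i\cos\varphi}. \tag{20}$$
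For $\theta_i\in\Lambda$, the sum is at most $\kappa j$.

By (4) and the greedy condition, $|R_{Y_j}(y_{j+1})|\ge\gamma\kappa^{-2}\|R_{Y_j}\|_\infty$, while $R_{Y_j}$ vanishes at $y_1,\dots,y_j$. By (20), the angles $\varphi_k=\arccos y_k$, $k\le n+1$, are therefore separated by at least $\gamma\kappa^{-3}/n$. Moreover,
$$|y_j-y_k|=2\sin\frac{\varphi_j+\varphi_k}2\,\sin\frac{|\varphi_j-\varphi_k|}2 .$$
The first sine is at least $\frac12\sin\varphi_k$, and it is also at least the second sine. Consequently,
$$\Delta_k\ge\frac cn\Big(\frac1n+\sin\varphi_k\Big),\qquad \sum_{k=1}^n\Delta_k^{-2-\delta}\le Cn^{4+2\delta}\sum_{i\ge1}i^{-2}\le Cn^{4+2\delta}. \tag{21}$$

*Step 3: leaving out one snapshot.* For $k\le n+1$, let $Z_k$ be $Y_{n+1}$ with $y_k$ removed. Let $\varepsilon_k$ be the $A_0$-distance from $x(y_k)$ to $V(Z_k)$.

Since $\omega_{Z_k}\le\kappa^2\omega_{Y_n}$ on $\Lambda$, the minimal property of $H_{Y_n}$ gives $H_{Z_k}\ge\kappa^{-2}H_{Y_n}$. Comparing both sets with $Y_{n+1}$ in Lemma 3.2 gives $q_{Z_k}\le\kappa^2q_{Y_n}$ on $I$. For $k\le n$, we obtain from (1), (4), (6) and (19) that
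$$\varepsilon_k\ge cH_{Z_k}|R_{Z_k}(y_k)|\ge c\,|y_{n+1}-y_k|\,H_{Y_n}|R_{Y_n}'(y_k)|\ge c\,\Delta_k^{2+\delta}\|\eta_n\|_\infty .$$
The greedy condition gives $\varepsilon_{n+1}\ge c\|\eta_n\|_\infty$. Hence, by (21),
$$\sum_{k=1}^{n+1}\frac1{\varepsilon_k}\le\frac{Cn^{4+2\delta}}{\|\eta_n\|_\infty}. \tag{22}$$

*Step 4: comparison with the width.* Let $\dim V\le n$. There are coefficients $\alpha_k$, not all zero, with $\sum_{k\le n+1}\alpha_kP_Vx(y_k)=0$. The vector $v=\sum_k\alpha_kx(y_k)$ satisfies $|\alpha_k|\varepsilon_k\le\|v\|_{A_0}$ for every $k$, and in particular $v\ne0$. Therefore
$$\|v\|_{A_0}\le\sum_k|\alpha_k|\,\|x(y_k)-P_Vx(y_k)\|_{A_0}\le r^{-1/2}\,\|E_V\|_\infty\,\|v\|_{A_0}\sum_k\frac1{\varepsilon_k}.$$
By (22), $\|\eta_n\|_\infty\le Cn^{4+2\delta}\|E_V\|_\infty$. It remains to take the infimum over $V$ and to note that $E_{Y_n}\le C\eta_n$ by (4). ∎

**Remark 2.** Suppose that the indicator is maximised over a finite sample set, as in [12]. Assume that every point of $I$ is within distance $1/(2\kappa N)$ of a sample point in the variable $\arccos y$. By (4) and (20), the first $N+1$ selections satisfy the greedy condition with $\gamma=1/(2\kappa^2)$. The proof then gives the bound of Theorem 5.3, with this $\gamma$, for $n\le N$. A sample spacing of $cN^{-2}$ suffices, which is the order of the spacing condition in [12].

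### 5.4 Number of additional snapshots

Finally, we express the loss in terms of dimension. The *lag* $\ell_N$ of a snapshot sequence is the least integer $j\ge0$ such that
$$\|E_{Y_{n+j}}\|_\infty\le d_n\quad\text{for all }0\le n\le N .$$

**Corollary 5.2.** *Let $N\ge2$.*

*(i) Every $\gamma$-greedy sequence has $\ell_N\le C\log N$.*

*(ii) If $d_N\ge\rho^Nd_0$ for some $0<\rho<1$, then every snapshot sequence has*
$$\ell_N\ge\frac{(5\kappa^2)^{-1}\log N-C}{\log(1/\rho)} .$$

*Proof.* (i) For $n<M$, choose $Y\in I^n$ with $\|E_Y\|_\infty=d_n$ by Corollary 5.1. Append $j$ copies of the point $0$. In (5), use the Ritz values of $Y$ together with $j$ zeros. This multiplies $\varrho$ by $(-\lambda y)^j$, so
$$d_{n+j}\le(1-r)^jd_n .$$
For $n\ge M$, both sides vanish. Theorem 5.3 now gives, for $n\le N$ and $j\ge1$,
$$\|E_{Y_{n+j}}\|_\infty\le C(N+j)^{4+18\log(1/\gamma)}(1-r)^j\,d_n .$$
The factor in front of $d_n$ is at most one when $j$ is a sufficiently large multiple of $\log N$.

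(ii) Since $d_N>0$, we have $M>N$. Put $j=\ell_N$, and set $d_n=d_0$ for $n<0$. Then $\|E_{Y_n}\|_\infty\le d_{n-j}$ for $1\le n\le N$. By Theorem 5.2,
$$\big(cN^{1/(5\kappa^2)}\big)^N\le\prod_{n=1}^N\frac{d_{n-j}}{d_n}=\prod_{i=0}^{j-1}\frac{d_0}{d_{N-i}}\le\rho^{-jN}.$$
Taking logarithms proves the claim. ∎

The hypothesis of (ii) holds for a diffusion problem with a smooth coefficient and constant load.

**Example 5.1.** Let $\Omega$ be the unit disc, and let
$$a_0(u,v)=\int_\Omega\nabla u\cdot\nabla v\,d\xi,\qquad a_1(u,v)=(1-r)\int_\Omega|\xi|^4\,\nabla u\cdot\nabla v\,d\xi,\qquad L(v)=\int_\Omega v\,d\xi .$$
The exact solution satisfies $(1+y(1-r)|\xi|^4)\nabla u(y)=-\xi/2$. Hence
$$L(u(y))=\frac{\pi}{8(1-r)}\int_\Lambda\frac{d\lambda}{1+\lambda y}.$$
Along any convergent family of conforming discretisations, $f(y)\to L(u(y))$ for every $y\in I$. The functions $(1+\lambda y)^{-1}$ span a dense subspace of $C(\Lambda)$, so the moments of $\mu$ converge to those of a uniform measure on $\Lambda$.

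For the uniform probability measure on $\Lambda$, the least $L^2$-norm of a monic polynomial of degree $N\ge1$ is
$$\frac{(1-r)^N}{\binom{2N}N\sqrt{2N+1}}\ge2\Big(\frac{1-r}8\Big)^N .$$
For fixed $N$ and all sufficiently fine discretisations, the corresponding norm for $\mu$ is thus at least $\sqrt{2\mu(\Lambda)}\,((1-r)/8)^N$. In particular, $M>N$.

For $Y\in I^N$, we have $\omega_Y\le2^N$, $q_Y\le2^N$ and $\|\prod_j(y-y_j)\|_\infty\ge2^{-N}$. Corollary 5.1, (4) and (6) give
$$d_N\ge\sqrt{\mu(\Lambda)}\,\Big(\frac{1-r}{64}\Big)^N,\qquad d_0\le\sqrt{\mu(\Lambda)/r}.$$
So Corollary 5.2(ii) applies with $\rho=\sqrt r\,(1-r)/64$. On these discretisations, every snapshot sequence has $\ell_N\ge c\log N-C$.

## 6 Conclusions

For the one-parameter problems of [12], the Lagrange method marks the limit of what a reduced subspace can achieve in the energy norm. Every subspace is matched at all parameter values by a Lagrange subspace of the same dimension, provided that the snapshot points may depend on the problem and may coincide. Requiring nested snapshot sets costs order $\log n$ additional snapshots in the worst case, and the greedy method attains this order. The constants do not depend on the mesh or the load.

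We have not determined the sharp power of $n$ in the worst-case ratio of the greedy error to the width. For $\gamma=1$, Theorems 5.2 and 5.3 place it between $1/(5\kappa^2)$ and $4$. The proofs use both the symmetry of the problem and the fact that there is only one parameter.
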